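# Port-Hamiltonian Primal-Dual Gradient Dynamics as a Real-Time Controller: Stability and Near-Optimality at a Bounded Optimizer Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual gradient dynamics of a linear-convex optimal control problem form a port-Hamiltonian partial differential equation. We prove that this equation is a stabilizing and nearly optimal feedback controller when it runs at a sufficiently high finite speed and is shifted along with the receding horizon. The plant is any exponentially stabilizable linear system on a Hilbert space with a bounded control operator. It need not be stable or passive. The inputs lie in a closed convex neighbourhood of the origin, and the running cost is strongly convex, minimal at the origin, and has a Lipschitz gradient. On each sublevel set of the infinite-horizon value function, one optimizer speed gives exponential stability for all short sampling periods and all long horizons, even if the plant has arbitrarily fast modes. Without disturbances, the excess cost-to-go is bounded by a fast transient plus a term exponentially small in the horizon. For plants with finitely many inputs, the same holds for an explicit structure-preserving discretization, with a number of nearest-neighbour sweeps per sample independent of the sampling period and the horizon. Two examples show that the speed cannot be arbitrarily small, and that without the shift every fixed speed can fail.

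## 1 Introduction

Model Predictive Control asks for the solution of an optimal control problem at every sampling instant. A cheaper alternative is to let an optimization algorithm run alongside the plant and to apply its current iterate. For linear dynamics and convex costs, Gernandt and Schaller [3] and van der Schaft [2] showed that the primal-dual gradient algorithm in function space is an incremental port-Hamiltonian system. It is a wave-type partial differential equation in prediction time and algorithmic time. Iftime and van der Schaft [1] proved its well-posedness for strictly convex costs with Lipschitz gradient, and the convergence of its relatively compact orbits. In [1] the initial state of the control problem is fixed, and algorithmic time is unlimited. Both [1] and [2] close with the goal of obtaining suboptimal controllers from this equation and its discretizations. That goal requires a theorem in which the plant moves while the optimizer is running.

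Existing closed-loop results follow three routes. The first uses passivity or dissipativity of the plant [3, 4, 5]. The second fixes a finite-dimensional discretization of the control problem and makes the optimizer fast relative to the plant [6, 7, 8]. Its thresholds depend on that discretization, and it does not apply to a plant with arbitrarily fast modes. The third uses a few iterations that each act on the entire horizon, such as Newton steps or forward-backward integrations [9, 10, 11]. A local discretization of the primal-dual equation is much weaker: one iteration moves information across only a bounded number of cells.

In this paper the optimizer receives $\lambda h$ units of algorithmic time in each sampling period of length $h$, and its state is then shifted by $h$. We assume a stabilizable linear plant on a Hilbert space, a bounded control operator, convex input constraints with the origin in their interior, and a smooth strongly convex cost. The contributions are as follows.

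- Theorem 1 gives exponential stability, robustness to small disturbances, and suboptimality bounds on any prescribed sublevel set of the value function. The required speed $\lambda$ is independent of the short sampling period and of the long horizon. It depends on the generator only through growth and stabilizability constants. The controller uses no terminal cost, terminal constraint or precomputed feedback. Without input constraints the result is global.
- For finitely many inputs, Corollary 1 shows that a fixed number of explicit nearest-neighbour sweeps per sample suffices, although the number of cells in the horizon tends to infinity.
- Example 1 shows that finite propagation speed imposes a positive minimal speed. Example 2 gives a plant for which the unshifted scheme needs $\lambda>1/(4h)$.

To our knowledge, no earlier stability theorem for real-time primal-dual control has this uniformity. On the other hand, our convexity assumption is stronger than that of [1]; see Remark 1.

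The proof rests on an energy balance for the shift. By the principle of optimality, the shift follows the optimal motion of the plant, however fast that motion is. The optimizer therefore only has to follow the effect of disturbances and of its own control error. That error is in turn bounded by the energy which the shift removes from the optimizer.

Shifted warm starts are classical [9, 11]. We add a cross term to the Hamiltonian, as is done for primal-dual dynamics in [12] and in hypocoercivity theory [13]. Our cross term has to be uniform in the horizon, compatible with active constraints, and almost invariant under the shift. The explicit iteration is Tseng's [14], which we analyse in the manner of [15].

**Notation.** All spaces are real separable Hilbert spaces. Pointwise norms are written $|\cdot|$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ applied to signals refer to $L^2$. Plant time is $s$, prediction time is $t$ (dots), and algorithmic time is $\tau$ (primes). We write $z=(x,u)$, $\xi=(x,u,p)$ and $a_+=\max\{a,0\}$.

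## 2 Preliminaries

### 2.1 The plant and its prediction models

Let $A$ generate a strongly continuous semigroup $e^{At}$ on $H$, and let $B:H_u\to H$ be bounded. The plant is

$$\frac{dy}{ds}=Ay+Bv+w,\qquad v(s)\in\mathbb U, \tag{1}$$

understood in the mild sense, with a disturbance $w\in L^2_{\rm loc}$.

**Assumption 1.** The set $\mathbb U\subset H_u$ is closed and convex, and contains the ball $\{|u|\le 2r\}$ for some $r>0$.

**Assumption 2.** The running cost $K\in C^1(H\times H_u;\mathbb R)$ is $\mu$-strongly convex, $\nabla K$ is $L$-Lipschitz, $K(0)=0$ and $\nabla K(0)=0$.

Thus $\frac\mu2|z|^2\le K(z)\le\frac L2|z|^2$. We denote the normal cone of $\mathbb U$ by $N$ and apply it to signals pointwise.

Let $h\in(0,1]$ be the sampling period and $T=nh$, $n\in\mathbb N$, the horizon. We treat two prediction models together.

**(C) Continuous model.** Signals are $L^2$ functions. The equation $\mathcal D_yx=g$ means that $x$ is the mild solution of $\dot x=Ax+g$, $x(0)=y$. The equation $\mathcal D^*p=q$ means that $p$ is the mild solution of $-\dot p=A^*p+q$, $p(T)=0$. Put $\mathsf B=B$, $x^-=x$ and $p^0=p(0)$.

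**(D) Discrete model.** Signals are step functions, with value $x_j$ on $((j-1)h,jh]$. Time points are multiples of $h$, and scalar functions of $t$ are sampled at $jh$. With $x_0=y$ and $p_{n+1}=0$, put

$$(\mathcal D_yx)_j=\frac{x_j-e^{Ah}x_{j-1}}h,\qquad(\mathcal D^*p)_j=\frac{p_j-e^{A^*h}p_{j+1}}h,\qquad\mathsf B=\frac1h\int_0^he^{At}B\,dt,$$

and $x^-_j=x_{j-1}$, $p^0=e^{A^*h}p_1$.

In both cases define

$$\mathcal G_yz=\mathcal D_yx-\mathsf Bu,\qquad\mathcal G=\mathcal G_0,\qquad\mathcal G^*p=(\mathcal D^*p,-\mathsf B^*p).$$

In case (D), the constraint $\mathcal G_yz=0$ is the exact sampled model of the undisturbed plant.

**Assumption 3.** There are a bounded $F:H\to H_u$ and $M_F,\gamma_F>0$ such that

$$\|e^{(A+BF)t}\|\le M_Fe^{-\gamma_Ft}\ \text{ in case (C)},\qquad\|(e^{Ah}+h\mathsf BF)^j\|\le M_Fe^{-\gamma_Fjh}\ \text{ in case (D)}.$$

The feedback $F$ is used only in the proofs.

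Fix bounded, self-adjoint, coercive weights $X,U,P$. Put $W_1=\operatorname{diag}(X,U)$, $W=\operatorname{diag}(X,U,P)$ and $\|\xi\|_W^2=\langle W\xi,\xi\rangle$. By *the data* we mean the numbers

$$r,\ \mu,\ L,\ M_F,\ \gamma_F,\ \|B\|,\ \|F\|,\ \|W\|,\ \|W^{-1}\|,\ M_A:=\sup_{0\le t\le1}\|e^{At}\|.$$

We also fix $R\ge1$. **All positive constants $c,C$ and all smallness conditions below depend only on the data and on $R$**, unless stated otherwise. In particular, they do not depend on $h$, $T$ or $\lambda$.

### 2.2 Functional analytic preliminaries

On $(0,T)$, the operators $\mathcal D_0$ and $\mathcal D^*$ are the inverses of bounded, injective, mutually adjoint Volterra operators. Hence they are closed, densely defined and mutually adjoint. Variation of constants gives Green's formula

$$\langle\mathcal D^*p,x\rangle=\langle p,\mathcal D_yx\rangle+\langle p^0,y\rangle. \tag{2}$$

For a scalar Lipschitz function $\zeta$ with $\zeta(0)=1$,

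$$\mathcal D_y(\zeta x)=\zeta\mathcal D_yx+\dot\zeta x,\qquad\mathcal D^*(\zeta p)=\zeta\mathcal D^*p-\dot\zeta p. \tag{3}$$

In case (D), the terms $\dot\zeta x$ and $\dot\zeta p$ stand for $h^{-1}(\zeta_j-\zeta_{j-1})e^{Ah}x_{j-1}$ and $h^{-1}(\zeta_{j+1}-\zeta_j)e^{A^*h}p_{j+1}$. On $(0,\infty)$ we replace the terminal condition by square integrability. Cutting off with (3) shows that (2) remains true when all signals in it belong to $L^2$.

Averaging the variation of constants formula over its starting point gives, for time points with $0<t-t'\le2$,

$$(t-t')|x(t)|^2\le C\int_{t'}^t\big(|x|^2+|\mathcal D_yx|^2\big). \tag{4}$$

We use two facts on monotone operators [16, Lemme 2.4 and Théorème 3.1]. The sum of a maximal monotone operator and an everywhere defined monotone Lipschitz operator is maximal monotone. A maximal monotone operator $\mathcal A$ generates a contraction semigroup on $\overline{D(\mathcal A)}$, whose trajectories from $D(\mathcal A)$ are Lipschitz and satisfy $-\xi'\in\mathcal A\xi$ almost everywhere.

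The next lemma provides a right inverse of $\mathcal G$ that uses no control before a prescribed time.

**Lemma 1.** *Let $t_0\ge1$ and $\chi(t)=\min\{1,(t-t_0)_+\}$. On $(0,T)$ or $(0,\infty)$, the solution of*

$$\mathcal D_{\phi_0}\phi=\mathsf B\psi+g,\qquad\psi=\chi F\phi^- \tag{5}$$

*satisfies*

$$\|(\phi,\psi)\|+\|(\phi,\psi)\|_{L^\infty}\le C(|\phi_0|+\|g\|). \tag{6}$$

*For $\phi_0=0$, write $\mathcal Rg=(\phi,\psi)$. Then*

$$\mathcal G\mathcal R=I,\qquad\|\mathcal R\mathcal Gz\|\le C\|z\|\quad(z\in D(\mathcal G)). \tag{7}$$

*Here $C$ depends only on the data and on $t_0$.*

*Proof.* Use Gronwall's inequality up to time $t_0+2$ and Assumption 3 afterwards. It follows that the evolution operator of (5) from $t'$ to $t$ has norm at most $Ce^{-\gamma_F(t-t')}$. Young's convolution inequality gives (6). The identity $\mathcal G\mathcal R=I$ is (5). Finally, the pair $(x,\chi Fx^-)$ solves (5) with $g=\mathcal Gz+\mathsf B(u-\chi Fx^-)$. Hence

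$$\mathcal R\mathcal Gz=(x,\chi Fx^-)-\mathcal R\mathsf B(u-\chi Fx^-),$$

which proves (7). ∎

### 2.3 The infinite-horizon problem

Our benchmark is the value function of the chosen model,

$$V(y)=\inf\Big\{\int_0^\infty K(z)\,dt:\ \mathcal G_yz=0,\ u(t)\in\mathbb U\Big\}. \tag{8}$$

By Lemma 1 with $t_0=1$, there is $r_1>0$, depending only on the data, such that $|\psi|\le r$ whenever $|\phi_0|+\|g\|\le r_1$. In particular,

$$V(y)\le C|y|^2\qquad(|y|\le r_1). \tag{9}$$

Put $\Omega=\{y:V(y)\le(R+2)^2\}$. The following properties are of a familiar kind, but we need their uniformity.

**Proposition 1.** *There are $\gamma\in(0,\frac12]$, $t_0\ge1$ and $r_0>0$ such that the following holds for small $h$. For $y\in\Omega$, problem (8) has a unique optimal pair $z_\star$ and a unique costate $p_\star\in L^2$ with*

$$\mathcal G_yz_\star=0,\qquad\nabla K(z_\star)+(0,\nu_\star)=\mathcal G^*p_\star,\qquad\nu_\star\in N(u_\star). \tag{10}$$

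*Write $\xi_\star(\cdot\,;y)=(z_\star,p_\star)$ and $\tilde y=x_\star(h;y)$. Then:*

1. *$\xi_\star(\cdot+h;y)=\xi_\star(\cdot\,;\tilde y)$, and $V(\tilde y)=V(y)-\int_0^hK(z_\star)\le e^{-2\gamma h}V(y)$. Also $V(y)\le C|y|^2$.*
2. *$|u_\star|\le r$ and $\nu_\star=0$ on $(t_0,\infty)$.*
3. *$\|\xi_\star(\cdot\,;y)\|_{L^2(t,\infty)}\le Ce^{-\gamma t}\sqrt{V(y)}$, and $\|\xi_\star(\cdot\,;y)-\xi_\star(\cdot\,;\hat y)\|\le C|y-\hat y|$ for $\hat y\in\Omega$.*
4. *$\sqrt{V(\hat y)}\le\sqrt{V(y)}+C|\hat y-y|$ for every $\hat y\in H$ with $|\hat y-y|\le r_0$.*

*Proof.* See Appendix A. ∎

From now on, $\chi$ and $\mathcal R$ are defined with this $t_0$.

## 3 Well-posedness of the real-time controller

### 3.1 The optimizer dynamics

Let $\mathcal X$ be the space of signals $\xi=(x,u,p)$ on $(0,T)$. Define

$$\mathcal F_y\xi=W^{-1}\begin{pmatrix}\nabla K(z)-\mathcal G^*p\\ \mathcal G_yz\end{pmatrix},\qquad\mathcal A_y\xi=\mathcal F_y\xi+W^{-1}(0,N(u),0). \tag{11}$$

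In case (C), the inclusion $-\xi'\in\mathcal A_y\xi$ reads

$$\begin{aligned}Xx'&=-\dot p-A^*p-K_x(x,u),&x(0,\tau)&=y,\\Uu'&\in-B^*p-K_u(x,u)-N(u),\\Pp'&=-\dot x+Ax+Bu,&p(T,\tau)&=0.\end{aligned} \tag{12}$$

For a finite-dimensional plant without constraints, this is the equation of [1, 2].

**Proposition 2.** *In case (C), $\mathcal A_y$ is maximal monotone for the $W$-inner product. It generates a contraction semigroup $S_y(\tau)$ on $\{\xi\in\mathcal X:u(t)\in\mathbb U\text{ a.e.}\}$.*

*Proof.* The operator $(x,p)\mapsto(-\mathcal D^*p,\mathcal D_0x)$ is skew-adjoint, hence maximal monotone. Replacing $\mathcal D_0$ by $\mathcal D_y$ translates $x$ by $e^{At}y$. The operator $N$ is maximal monotone and acts on the separate variable $u$. The remaining part of $W\mathcal A_y$ is monotone and Lipschitz. Apply the facts in Section 2.2 and the density of $D(\mathcal D_0)$ and $D(\mathcal D^*)$. ∎

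### 3.2 A structure-preserving discretization

In case (D), the operator (11) still consists of a skew-adjoint interconnection and a monotone dissipation. Put

$$\sigma=\theta h,\qquad\theta^{-1}=2\|W^{-1}\|\big(1+M_A+M_A\|B\|+L\big).$$

Then $\sigma\mathcal F_y$ is $\frac12$-Lipschitz in $\|\cdot\|_W$. Let $\Pi$ project the control onto $\mathbb U$ in the $U$-norm and leave $x,p$ unchanged. One *sweep* is the map $\xi\mapsto\xi^+$ given by

$$\xi^\circ=\Pi(\xi-\sigma\mathcal F_y\xi),\qquad\xi^+=\xi^\circ-\sigma(\mathcal F_y\xi^\circ-\mathcal F_y\xi). \tag{13}$$

In each half of a sweep, all cells are updated in parallel from their own values and those of their nearest neighbours.

### 3.3 The closed loop

In case (C), choose a speed $\lambda>0$ and put $\mathcal O_y=S_y(\lambda h)$. In case (D), let $\mathcal O_y$ consist of $\ell$ sweeps and put $\lambda=\ell\theta$. Let $\Sigma$ be the left shift by $h$, with zero padding on $(T-h,T]$. With $s_k=kh$ and $y_k=y(s_k)$, the controller is

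$$\hat\xi_k=\mathcal O_{y_k}\xi_k,\qquad v(s_k+t)=\Pi\hat u_k(t)\quad(0<t\le h),\qquad\xi_{k+1}=\Sigma\hat\xi_k. \tag{14}$$

The initial guess $\xi_0$ has its control component in $\mathbb U$; the cold start $\xi_0=0$ is allowed. Since $0\in\mathbb U$, the loop (1), (14) has a unique global solution, and the applied input always satisfies the constraint.

## 4 Stability and suboptimality

Throughout this section,

$$\varepsilon=\max\{h,1/\lambda\},\qquad\eta=e^{-\gamma T},$$

$h$ is small, and $T\ge t_0+3$. Note that $h/\varepsilon=\min\{1,\lambda h\}$.

### 4.1 Dissipation of a corrected Hamiltonian

For $y\in\Omega$ we compare the optimizer with

$$\bar\xi(y)=\zeta\,\xi_\star(\cdot\,;y),\qquad\zeta(t)=\min\{1,(T-t)_+\}.$$

By Proposition 1(2), $\nu_\star\in N(\bar u)$. Thus $\bar f=\mathcal F_y\bar\xi+W^{-1}(0,\nu_\star,0)$ belongs to $\mathcal A_y\bar\xi$. By (3) and (10), its norm is at most $C\|\xi_\star\|_{L^2(T-2,\infty)}$. Moreover,

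$$\Sigma\bar\xi(y)-\bar\xi(\tilde y)=\big(\zeta(\cdot+h)-\zeta\big)\,\xi_\star(\cdot+h;y).$$

Proposition 1(3) therefore gives

$$\|\bar f\|\le C\eta\sqrt{V(y)},\qquad\|\Sigma\bar\xi(y)-\bar\xi(\tilde y)\|\le Ch\eta\sqrt{V(y)}. \tag{15}$$

Fix $\varrho\ge1$ such that $\|\xi-\bar\xi(y)\|_W^2\le\varrho-1$ whenever $\|\xi\|\le R$ and $y\in\Omega$.

The shifted Hamiltonian $\frac12\|\delta\|_W^2$ has no dissipation in the costate. For $\delta=(\delta z,\delta p)$, we correct it to

$$\mathcal E(\delta)=\tfrac12\|\delta\|_W^2-\alpha Q(\delta),\qquad Q(\delta)=\langle W_1\delta z,\mathcal RP\delta p\rangle. \tag{16}$$

**Proposition 3.** *There are $\alpha,\omega>0$ such that*

$$\tfrac14\|\delta\|_W^2\le\mathcal E(\delta)\le\tfrac34\|\delta\|_W^2\qquad(\delta\in\mathcal X), \tag{17}$$

*and the following holds. If $y\in\Omega$, $f\in\mathcal A_y\xi$, $\delta=\xi-\bar\xi(y)$ and $\|\delta\|_W^2\le16\varrho$, then*

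$$D\mathcal E(\delta)f\ge4\omega\,\mathcal E(\delta)-C\eta^2V(y). \tag{18}$$

*Proof.* Since $\mathcal R$ is bounded, (17) holds for small $\alpha$. For some $\nu\in N(u)$,

$$W(f-\bar f)=(m-\mathcal G^*\delta p,\ \mathcal G\delta z),\qquad m=\nabla K(z)-\nabla K(\bar z)+(0,\nu-\nu_\star).$$

Where $\chi\ne0$, we have $\nu_\star=0$, and the ball of radius $r$ about $\bar u(t)$ lies in $\mathbb U$. At these times $\langle\nu(t),u(t)-\bar u(t)\rangle\ge r|\nu(t)|$. At the other times we use monotonicity of $N$. The skew terms cancel, so

$$\langle W\delta,f-\bar f\rangle\ge\mu\|\delta z\|^2+r\|\chi\nu\|_{L^1}.$$

The control component of $\mathcal RP\delta p$ carries the factor $\chi$. By (6) and (7),

$$\begin{aligned}-DQ(\delta)(f-\bar f)&=\langle\delta p,P\delta p\rangle-\langle m,\mathcal RP\delta p\rangle-\langle W_1\delta z,\mathcal R\mathcal G\delta z\rangle\\&\ge c\|\delta p\|^2-C\|\delta z\|^2-C\|\delta p\|\,\|\chi\nu\|_{L^1}.\end{aligned}$$

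Since $\|\delta p\|\le C\sqrt\varrho$, a small fixed $\alpha$ gives $D\mathcal E(\delta)(f-\bar f)\ge c\|\delta\|^2$. Finally, $|D\mathcal E(\delta)\bar f|\le C\|\delta\|\|\bar f\|$. Young's inequality and (15) yield (18). ∎

We decrease $\omega$ so that $\omega\le1$ and $16\omega\theta\le1$.

**Proposition 4.** *Let $\eta$ be small, $y\in\Omega$, $\delta=\xi-\bar\xi(y)$ and $\hat\delta=\mathcal O_y\xi-\bar\xi(y)$. If $\mathcal E(\delta)\le\varrho$, then*

$$\mathcal E(\hat\delta)\le e^{-2\omega h/\varepsilon}\mathcal E(\delta)+C\frac h\varepsilon\eta^2V(y). \tag{19}$$

*Proof.* Take $\eta$ so small that the last term of (18) is at most $2\omega\varrho$ in absolute value, and $\theta\|\bar f\|_W\le\sqrt\varrho$.

In case (C), first start in $D(\mathcal A_y)$ with $\mathcal E\le2\varrho$. As long as $\mathcal E\le4\varrho$, (18) gives

$$\frac{d\mathcal E}{d\tau}\le-2\omega\mathcal E+C\eta^2V(y).$$

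Hence $\mathcal E$ never exceeds $2\varrho$, and integration over $[0,\lambda h]$ gives (19). Density and the contraction property extend it to all initial values in the statement.

In case (D), consider one sweep, and let $\delta^\circ,\delta^+$ be the errors of $\xi^\circ,\xi^+$. The identity $\bar\xi=\Pi(\bar\xi-\sigma\mathcal F_y\bar\xi+\sigma\bar f)$ gives

$$\|\delta^\circ\|_W\le\tfrac32\|\delta\|_W+\sigma\|\bar f\|_W\le4\sqrt\varrho.$$

By the definition of the projection, $\xi^+=\xi-\sigma f$ for some $f\in\mathcal A_y\xi^\circ$. Also $\|\delta^+-\delta^\circ\|_W\le\frac12\|\delta-\delta^\circ\|_W$, so (17) gives $\mathcal E(\delta^+-\delta^\circ)\le\frac34\mathcal E(\delta-\delta^\circ)$. Expanding the quadratic form $\mathcal E$ about $\delta^\circ$, we find

$$\begin{aligned}\mathcal E(\delta^+)-\mathcal E(\delta)&=-\sigma D\mathcal E(\delta^\circ)f+\mathcal E(\delta^+-\delta^\circ)-\mathcal E(\delta-\delta^\circ)\\&\le-4\omega\sigma\big[\mathcal E(\delta^\circ)+\mathcal E(\delta-\delta^\circ)\big]+C\sigma\eta^2V(y)\\&\le-2\omega\sigma\,\mathcal E(\delta)+C\sigma\eta^2V(y).\end{aligned}$$

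In particular, the bound $\mathcal E\le\varrho$ is preserved. Iterating $\ell$ times, with $\ell\sigma=\lambda h$, proves (19). ∎

### 4.2 The energy removed by the shift

The applied control is read from an interval of length $h$. As $h\to0$, it becomes a boundary value, which $\mathcal E$ does not control. The next lemma bounds it by a loss of energy instead.

**Lemma 2.** *For every $\delta\in\mathcal X$,*

$$\mathcal E(\Sigma\delta)\le(1+Ch)\,\mathcal E(\delta)-c\,\|\delta\|^2_{L^2(0,h)}. \tag{20}$$

*Proof.* Put $b=\|\delta\|_{L^2(0,h)}$. The shift decreases $\frac12\|\delta\|_W^2$ by at least $cb^2$. By Young's inequality it suffices to prove

$$|Q(\Sigma\delta)-Q(\delta)|\le C\big(\sqrt h\,b+h\|\delta\|\big)\|\delta\|.$$

Let $(\phi,\psi)=\mathcal RP\delta p$ and $(\tilde\phi,\tilde\psi)=\mathcal RP\Sigma\delta p$. By the $L^\infty$ bound in (6), the contribution of $(0,h)$ to $Q(\delta)$ is at most $C\sqrt h\,b\|\delta\|$ in absolute value. Since $\chi=0$ on $(0,h]$, we also have $|\phi(h)|\le C\sqrt h\,b$.

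On $(0,T-h)$, put $d=(\chi(\cdot+h)-\chi)F\phi^-(\cdot+h)$. Then $\|d\|\le Ch\|\delta\|$. The pair

$$\big(\phi(\cdot+h)-\tilde\phi,\ \ \psi(\cdot+h)-\tilde\psi-d\big)$$

solves (5) with initial value $\phi(h)$ and forcing $\mathsf Bd$. Thus (6) gives

$$\|(\phi,\psi)(\cdot+h)-(\tilde\phi,\tilde\psi)\|_{L^2(0,T-h)}\le C\big(\sqrt h\,b+h\|\delta\|\big).$$

Pair this difference with $W_1\Sigma\delta z$, which vanishes on $(T-h,T)$. This proves the required bound. ∎

### 4.3 Stability of the closed loop

Define $v_\star(s_k+t)=u_\star(t;y_k)$ for $0<t\le h$. This is the input that an exact solution of (8) would prescribe at the measured state. The closed-loop cost from time $s_i$ onwards is

$$J_i=\int_{s_i}^\infty K(y,v)\,ds\ \text{ in case (C)},\qquad J_i=h\sum_{k>i}K\big(y_k,v(s_k)\big)\ \text{ in case (D)}.$$

**Theorem 1.** *Let Assumptions 1–3 hold, in case (C) or (D), and let $R\ge1$. There are $\varepsilon_0,\bar w,\beta,C>0$, depending only on the data and on $R$, with the following property. Suppose that*

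$$\varepsilon=\max\{h,1/\lambda\}\le\varepsilon_0,\qquad T\ge\beta^{-1}\log(1/\varepsilon), \tag{21}$$

*and that $V(y_0)\le R^2$, $\|\xi_0\|\le R$ and $\sup_s\|w\|_{L^2(s,s+1)}\le\bar w$. Put*

$$M=|y_0|+\|\xi_0\|,\qquad\pi_i=e^{-\beta s_i/\varepsilon}+e^{-\beta T}.$$

*Then the loop (1), (14) satisfies, for $s_k\le s<s_{k+1}$ and all $i\ge0$,*

$$|y(s)|^2+\|\xi_k\|^2\le Ce^{-\beta s}M^2+C\int_0^se^{-\beta(s-s')}|w(s')|^2\,ds', \tag{22}$$

$$\|v-v_\star\|_{L^2(s_i,\infty)}\le C\pi_iM+C\sqrt\varepsilon\,\|w\|_{L^2(0,\infty)}. \tag{23}$$

*If $w=0$, then*

$$0\le J_i-V(y_i)\le C\pi_iM^2. \tag{24}$$

*If in addition $\mathbb U$ is bounded and $|y_0|\le R$, then $J_0-V(y_0)\le C'\varepsilon\log(1/\varepsilon)$, where $C'$ also depends on the diameter of $\mathbb U$.*

*If $\mathbb U=H_u$, then (22)–(24) hold with constants independent of $R$, and no bounds on $y_0$, $\xi_0$ or $w$ are needed.*

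*Proof.* Take $\beta=\min\{\gamma/4,\omega/2\}$ and $\bar w\le1$. Then $\eta\le\varepsilon$, and the earlier conditions on $h,T,\eta$ hold for small $\varepsilon_0$. Write

$$Y_k=\sqrt{V(y_k)},\qquad\mathcal E_k=\mathcal E(\xi_k-\bar\xi(y_k)),\qquad\kappa_k=\int_0^hK(z_\star(t;y_k))\,dt.$$

Let $a_k$ and $w_k$ be the norms of $v-v_\star$ and $w$ in $L^2(s_k,s_{k+1})$.

*Step 1: one sampling period.* Assume that $Y_k\le R+1$ and $\mathcal E_k\le\varrho$. Put

$$\hat\delta=\hat\xi_k-\bar\xi(y_k),\qquad b=\|\hat\delta\|_{L^2(0,h)},\qquad\tilde y_k=x_\star(h;y_k).$$

The projection is nonexpansive, so $a_k\le Cb$. By (19), $b\le C$. Both prediction models are exact at the sampling instants, and therefore

$$|y_{k+1}-\tilde y_k|=\Big|\int_0^he^{A(h-t)}\big(B(v-v_\star)+w\big)(s_k+t)\,dt\Big|\le C\sqrt h\,(a_k+w_k). \tag{25}$$

For small $h$, Proposition 1(1),(4) gives

$$Y_{k+1}\le\sqrt{Y_k^2-\kappa_k}+C\sqrt h\,(a_k+w_k)\le e^{-\gamma h}Y_k+C\sqrt h\,(a_k+w_k). \tag{26}$$

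In particular, $y_{k+1}\in\Omega$.

The next optimizer error is $\Sigma\hat\delta+\Delta$, where $\Delta=\Sigma\bar\xi(y_k)-\bar\xi(y_{k+1})$. By (15), (25) and Proposition 1(3),

$$\|\Delta\|\le C\sqrt h\,(b+g),\qquad g=w_k+\sqrt h\,\eta Y_k.$$

No estimate of $y_{k+1}-y_k$ is needed here, which is why $A$ may be unbounded. Lemma 2 now yields

$$\mathcal E_{k+1}\le(1+Ch)\mathcal E(\hat\delta)-cb^2+C\sqrt h\,\|\hat\delta\|(b+g)+Ch(b^2+g^2).$$

We estimate the mixed terms by

$$C\sqrt h\,\|\hat\delta\|b\le\tfrac c4b^2+Ch\,\mathcal E(\hat\delta),\qquad C\sqrt h\,\|\hat\delta\|g\le\frac{\omega h}{2\varepsilon}\mathcal E(\hat\delta)+C\varepsilon g^2.$$

For small $\varepsilon$, this gives $\mathcal E_{k+1}+\frac c2b^2\le(1+\omega h/\varepsilon)\mathcal E(\hat\delta)+C\varepsilon g^2$. Insert (19) and use $\eta\le\varepsilon$ to obtain

$$\mathcal E_{k+1}+ca_k^2\le e^{-\omega h/\varepsilon}\mathcal E_k+C\eta hY_k^2+C\varepsilon w_k^2. \tag{27}$$

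*Step 2: the bounds of Step 1 persist.* Initially, $Y_0\le R$ and $\mathcal E_0\le\varrho-1$. Suppose that $Y_j\le R+1$ and $\mathcal E_j\le\varrho$ for $j\le k$. Iterate (27), grouping the forcing terms into unit time intervals. For $\varepsilon\le\omega$ we get

$$\mathcal E_j\le e^{-\omega s_j/\varepsilon}\mathcal E_0+C\varepsilon\qquad(j\le k+1).$$

Thus $\mathcal E_{k+1}\le\varrho$ for small $\varepsilon$.

Next, sum (27) over the indices $j\le k$ for which $s_j$ lies in a given interval of length at most one. If $i$ is the first of them, then $\sum a_j^2\le C(\mathcal E_i+\varepsilon)$. By the Cauchy–Schwarz inequality, $\sum\sqrt h\,a_j\le C\varepsilon^{1/4}$ for the interval $[0,\sqrt\varepsilon)$. For each subsequent unit interval we have $\mathcal E_i\le C\varepsilon$, and so $\sum\sqrt h\,a_j\le C\sqrt\varepsilon$. Iterating (26) gives

$$Y_{k+1}\le R+C\sum_{j\le k}e^{-\gamma(s_k-s_j)}\sqrt h\,(a_j+w_j)\le R+C(\varepsilon^{1/4}+\bar w).$$

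This is at most $R+1$ for small $\varepsilon_0$ and $\bar w$. Hence (25)–(27) hold for all $k$.

*Step 3: exponential decay.* Proposition 1(1) gives $\kappa_k\ge\gamma hY_k^2$. Squaring the first inequality in (26), we find

$$Y_{k+1}^2+\kappa_k\le Y_k^2+C\sqrt{\kappa_k}\,(a_k+w_k)+C(a_k+w_k)^2. \tag{28}$$

Thus $Y_{k+1}^2+\frac34\kappa_k\le Y_k^2+C(a_k^2+w_k^2)$. Add (27), multiplied by a constant $C_1$ large enough to absorb the term $Ca_k^2$. For small $\varepsilon$, the resulting term $CC_1\eta hY_k^2$ is at most $\kappa_k/4$. With $Z_k=Y_k^2+C_1\mathcal E_k$, we obtain

$$Z_{k+1}+\tfrac14\kappa_k+a_k^2\le e^{-\gamma h/4}Z_k+Cw_k^2. \tag{29}$$

Since $Z_0\le CM^2$, it follows that

$$e^{\beta s_k}Z_k+\sum_{j<k}e^{\beta s_j}(\kappa_j+a_j^2)\le CM^2+C\sum_{j<k}e^{\beta s_j}w_j^2. \tag{30}$$

We have $\|\xi_k\|^2\le CZ_k$. The function $V$ need not be coercive, so we estimate $y$ separately. By (4) and (25),

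$$h|y_{j+1}|^2+\|v\|^2_{L^2(s_j,s_{j+1})}\le C(\kappa_j+a_j^2+w_j^2).$$

For $s\ge2$, apply variation of constants from $s_j$ to $s$ and average over $s_j\in[s-1,s]$. This bounds $|y(s)|^2$ by a constant times the sum of $\kappa_j+a_j^2+w_j^2$ over $s_j\in[s-2,s]$. For $s<2$, start from time zero, which adds $C|y_0|^2$. By causality we may set $w=0$ after time $s$. Then (30) proves (22).

*Step 4: suboptimality.* Summing (29) gives

$$\gamma\sum_khY_k^2\le\sum_k\kappa_k\le C(M^2+\|w\|^2).$$

Iterate (27) up to the index $i$, and sum it from $i$ onwards. We get

$$\sum_{k\ge i}a_k^2\le C\big(e^{-\omega s_i/\varepsilon}+\eta\big)M^2+C\varepsilon\|w\|^2,$$

which implies (23).

Now let $w=0$. On the $k$th interval, the state-input pair entering $J_i$ differs from $z_\star(\cdot\,;y_k)$ by at most $Ca_k$ in $L^2$. Its cost is therefore at most $\kappa_k+C\sqrt{\kappa_k}\,a_k+Ca_k^2$. Use (28) and sum over $k\ge i$:

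$$J_i\le V(y_i)+C\sum_{k\ge i}\big(\sqrt{\kappa_k}\,a_k+a_k^2\big)\le V(y_i)+C\pi_iM^2.$$

The lower bound in (24) holds because the closed-loop trajectory is feasible for (8).

If $\mathbb U$ is bounded and $|y_0|\le R$, take the first $s_i\ge\beta^{-1}\varepsilon\log(1/\varepsilon)$. Then $\pi_i\le2\varepsilon$. The cost before $s_i$ is at most $C's_i$. Also $a_k\le C'\sqrt h$, so (26) gives $V(y_i)\le V(y_0)+C's_i$. This proves the bound on $J_0$.

Finally, let $\mathbb U=H_u$. Then (9) and Proposition 1 hold on all of $H$, with $t_0=1$ and $r=r_0=r_1=\infty$. All normal cone terms vanish, so Propositions 3 and 4 need no bound on $\delta$. Step 2 is unnecessary, and no constant depends on $R$. ∎

For fixed $\lambda$ and $h\le1/\lambda$, the conditions (21) do not involve $h$. This has the following consequence for the explicit scheme.

**Corollary 1.** *Let $\dim H_u<\infty$. Let Assumptions 1 and 2 and the continuous form of Assumption 3 hold. Let $\mathcal K\subset H$ be a compact set of states that can be steered asymptotically to zero by controls with values in $\mathbb U$. Then there are an integer $\ell$ and $h_0,T_0,c,C>0$, depending on the problem and on $\mathcal K$, with the following property. For all $h\le h_0$, $T\ge T_0$ and $y_0\in\mathcal K$, the discrete controller with $\ell$ sweeps per sample, $\xi_0=0$ and $w=0$ gives*

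$$|y(s)|\le Ce^{-cs}|y_0|\qquad(s\ge0).$$

*Proof.* We first verify the discrete form of Assumption 3; this step is known [17]. With $A_F=A+BF$,

$$e^{A_Fh}-(e^{Ah}+h\mathsf BF)=\int_0^he^{A(h-t)}BF(e^{A_Ft}-I)\,dt.$$

This is $o(h)$ in operator norm, because $F$ has finite rank and the adjoint semigroup is strongly continuous. In the equivalent norm $\sup_{t\ge0}e^{\gamma_Ft}|e^{A_Ft}y|$, the operator $e^{A_Fh}$ has norm at most $e^{-\gamma_Fh}$. Hence the discrete assumption holds for small $h$, with constants $M_F$ and $\gamma_F/2$.

Each $y\in\mathcal K$ can be steered into the ball of radius $r_1/2$ in finite time. The cell averages of the control that does this lie in $\mathbb U$ and converge to it in $L^2$. For small $h$, they steer a fixed neighbourhood of $y$ into the ball of radius $r_1$ at bounded cost. By (9) and compactness, there is $R$ such that $V\le R^2$ on $\mathcal K$ for all small $h$. Apply Theorem 1 with $\ell\ge1/(\theta\varepsilon_0)$, $h_0\le1/(\ell\theta)$ and $T_0=\beta^{-1}\log(\ell\theta)$. ∎

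**Remark 1.** Some costs that are not strongly convex can be treated by changing the cost given to the optimizer. For the cost $\log\cosh x+\frac12u^2$ of [1], adding $\frac12(|x|-b)_+^2$ with $b>0$ yields Assumption 2. Every optimal trajectory with $|x|\le b$ remains optimal.

Alternatively, let $K=k(\Gamma x,u)$, where $k$ satisfies Assumption 2, $\Gamma$ and $G$ are bounded, and $A_G=A+G\Gamma$ generates an exponentially stable semigroup. Put $S=\int_0^\infty e^{A_G^*t}e^{A_Gt}\,dt$. Adding a small positive multiple of $|x|^2-2\langle Sx,Bu-G\Gamma x\rangle$ yields Assumption 2. In case (C), this term integrates to $\langle Sy,y\rangle$ along every trajectory of finite cost, so the optimal controls are unchanged. This is a rotation of the cost in the spirit of [18].

**Remark 2.** In (14) the computation takes no plant time. It can instead be carried out during the preceding sampling period, using the one-step prediction of the state. These predictions are the samples of (1) with the disturbance $e^{Ah}w(\cdot-h)$, so Theorem 1 applies to them.

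The first example shows that a lower bound on the speed cannot be omitted.

**Example 1.** Let $H=H_u=\mathbb U=\mathbb R$, $A=B=1$, $K=\frac12(x^2+u^2)$, $W=I$, $T\ge1$ and $w=0$. Then (12) becomes

$$(\partial_\tau+\partial_t)(x+p)=u-p,\qquad(\partial_\tau-\partial_t)(x-p)=-2x-p-u,\qquad\partial_\tau u=-u-p.$$

Start from $\xi=0$ with the boundary value $x(0,\tau)=y$, and let $\tau\le\frac14$. The solution vanishes for $t>\tau$. Let $m(\tau)$ be the largest of the sup norms of $x+p$, $x-p$ and $u$. Integration along the characteristics, with at most one reflection, gives $m(\tau)\le2|y|+4\int_0^\tau m$. Hence $|p|\le2e^{4\tau}|y|$, and

$$|u|\le\tfrac12(e^{4\tau}-1)|y|\le0.9\,|y|.$$

If $\lambda h\le\frac14$, one sampling period from a zero optimizer state therefore multiplies the plant state by a fixed factor

$$q\ge e^h-0.9\,(e^h-1)>1. \tag{31}$$

Now let $\lambda\le1$, $h\le\frac14$ and $\xi_0=0$. The computed signal is supported in $[0,h]$, and the shift erases it. Thus $\xi_k=0$ and $y_k=q^ky_0$ for all $k$, so the loop is unstable.

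The same happens in case (D) with $\ell=1$ and $h\le\frac14$. A sweep from zero changes only the first cell, and gives $u_1=-\theta^2e^h(e^h-1)y$. This is smaller than $y$ in absolute value.

The second example shows that the shift is essential for a speed independent of $h$.

**Example 2.** Let $H=H_u=\mathbb U=L^2(\mathbb R)$, $B=I$, $K=\frac12(|x|^2+|u|^2)$, $W=I$, $T\ge1$ and $w=0$. Take $e^{At}=e^t\mathcal T_t$, where $(\mathcal T_ty)(\varsigma)=y(\varsigma-t)$. The plant is an unstable transport equation. Assumption 3 holds in case (C) with $F=-2I$. By Theorem 1, one fixed speed gives global exponential stability for all small $h$ and large $T$.

Now omit the shift, so that $\xi_{k+1}=\hat\xi_k$, and suppose that $\lambda h\le\frac14$. The substitution $\xi(t)=\mathcal T_t\check\xi(t)$ turns (12) into independent copies of the scalar optimizer of Example 1, one for each $\varsigma$, with boundary value $y_k(\varsigma)$. If $\check u_k$ is the transformed control after the $k$th optimization, then

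$$y_{k+1}=\mathcal T_h\Big(e^hy_k+\int_0^he^{h-t}\check u_k(t)\,dt\Big).$$

Take $\xi_0=0$, and let $y_0$ be the indicator function of $(0,h)$. By induction, $\check\xi_k$ vanishes for $\varsigma>kh$, the state $y_k$ vanishes for $\varsigma>(k+1)h$, and $y_k=q^k$ on $(kh,(k+1)h)$. Indeed, the front of the state always meets copies of the optimizer that are still at zero, so (31) applies there. Hence $|y_k|\ge q^k|y_0|\to\infty$. Without the shift, stability requires $\lambda>1/(4h)$.

## 5 Conclusions and Outlook

For stabilizable linear plants with bounded control operators and smooth strongly convex costs, the port-Hamiltonian primal-dual equation yields suboptimal controllers of the kind sought in [1, 2]. The shift supplies the boundary dissipation that controls the applied input, and it removes the need for the optimizer to outrun every mode of the plant. The same energy balance covers the partial differential equation and its explicit discretization.

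The constants in Theorem 1 are not optimized. Hard state constraints, unbounded control operators, and the unmodified dynamics for general strictly convex costs are not covered and remain to be studied.

## Appendix A: Proof of Proposition 1

*Existence and decay.* The feasible set of (8) in $L^2$ is nonempty, closed and convex, and the cost is continuous and strongly convex. Hence there is a unique minimizer. Its tails are optimal, so

$$V(y)=\int_0^tK(z_\star)+V(x_\star(t))$$

at every time point. Since $V$ is bounded on $\Omega$, (9) extends to $V(y)\le C|y|^2$ on $\Omega$. As $V(x_\star(t))$ is nonincreasing,

$$V(y)-V(\tilde y)\ge\frac\mu2\int_0^h|x_\star|^2\ge ch\,V(\tilde y).$$

This gives the rate $\gamma$ in (1). By (4), $|x_\star(t)|\le Ce^{-\gamma t}$ for $t\ge2$.

*Existence of a costate.* For a signal $g\in L^2(0,\infty;H)$, let $\Psi(g)$ be the value of (8) with the constraint $\mathcal G_yz=g$. The function $\Psi$ is convex and nonnegative. It is also bounded above near zero. To see this, apply $u_\star$ up to a time point at which $|x_\star|\le r_1/2$, and then use the control from Lemma 1 that defined $r_1$.

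A finite convex function that is bounded above near a point has a subgradient there. Let $p_\star$ be a subgradient of $\Psi$ at zero. Then $z_\star$ minimizes $\int K(z)-\langle p_\star,\mathcal G_yz\rangle$ subject to $u(t)\in\mathbb U$. Varying $u$ gives

$$\nu_\star:=-K_u(z_\star)-\mathsf B^*p_\star\in N(u_\star).$$

Varying $x$ gives $\langle K_x(z_\star),\phi\rangle=\langle p_\star,\mathcal D_0\phi\rangle$ whenever $\phi,\mathcal D_0\phi\in L^2$. Replace $\phi$ by $\zeta\phi$, where $\zeta$ is a Lipschitz cutoff. By (3) and adjointness on bounded intervals, $\mathcal D^*p_\star=K_x(z_\star)$. This proves (10).

*The constraint becomes inactive.* For any solution of (10), convexity and (2) give

$$V(\hat y)\ge V(y)+\langle p_\star^0,\hat y-y\rangle\qquad(\hat y\in H).$$

If $|y|\le r_1/2$, then (9) implies $\varsigma|p_\star^0|\le C(|y|+\varsigma)^2$ for $0<\varsigma\le r_1/2$. Thus $|p_\star^0|\le C|y|$.

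Apply this to the tails of $\xi_\star$. After a time depending only on the data and on $R$, we obtain

$$|p_\star|\le C|x_\star|+hL|z_\star|.$$

The last term is needed only in case (D), where $p_j=e^{A^*h}p_{j+1}+hK_x(z_j)$. Testing the normal cone condition with $0\in\mathbb U$ gives $\mu|u_\star|\le L|x_\star|+C|p_\star|$. For small $h$, these inequalities imply $|u_\star|\le C|x_\star|\le Ce^{-\gamma t}$. This determines $t_0$ and proves (2) of the proposition.

*Dependence on the initial state.* Let $\Delta$ denote the difference of two solutions of (10) with initial states in $\Omega$. Let $(\phi,\psi)$ solve (5). The control $\psi$ vanishes wherever either normal cone term is nonzero. Green's formula therefore gives

$$\langle\Delta p,g\rangle+\langle\Delta p^0,\phi_0\rangle=\langle\Delta(\nabla K),(\phi,\psi)\rangle\le C\|\Delta z\|\,(\|g\|+|\phi_0|).$$

Since $g$ and $\phi_0$ are arbitrary,

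$$\|\Delta p\|+|\Delta p^0|\le C\|\Delta z\|. \tag{32}$$

Pair the difference of the equations (10) with $\Delta z$. Monotonicity and Green's formula give $\mu\|\Delta z\|^2\le\langle\Delta p^0,\Delta y\rangle$. With (32), this proves the Lipschitz estimate in item (3). It also proves uniqueness of the costate, and hence the shift identity in item (1).

Comparison with the zero solution in (32) gives $\|\xi_\star\|\le C\sqrt{V(y)}$. Applying this at $x_\star(jh)$ yields the tail estimate in item (3).

Finally, solve (5) with $g=0$ and $\phi_0=\hat y-y$. Choose $r_0$ so that $|\psi|\le r$ when $|\phi_0|\le r_0$. By item (2), the pair $z_\star+(\phi,\psi)$ is feasible from $\hat y$. Its cost is at most

$$V(y)+C\|z_\star\|\,|\phi_0|+C|\phi_0|^2\le\big(\sqrt{V(y)}+C|\phi_0|\big)^2.$$

This proves item (4). ∎
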